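# Diagonalizing formal matrix products and periodic Sylvester systems: bounds independent of the size and the period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider formal products $M_r^{\pm1}\cdots M_1^{\pm1}$ of complex $n\times n$ matrices of norm at most one. We prove that, after a perturbation of norm at most $\delta\in(0,1]$ in each factor, all factors can be made diagonal by periodic changes of bases with condition numbers at most $\exp(C\delta^{-23})$. This bound depends neither on $n$ nor on $r$. We also prove the bound $34n(1+1/\delta)$, which is optimal up to a constant factor when $n\ge2$, $\delta\le c/n^2$, and $r$ is unrestricted. As a consequence, every periodic system of generalized Sylvester and $\star$-Sylvester equations with $n\times n$ coefficients of norm at most one is within $\delta$ of a nonsingular system that splits into scalar systems, under transformations whose conditioning is bounded in terms of $\delta$ alone.

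## 1 Introduction

The *periodic system* of generalized Sylvester equations
$$
A_kX_kB_k-C_kX_{k+1}D_k=E_k,\quad k=1,\dots,r,\qquad X_{r+1}=X_1^s, \tag{1}
$$
arises in the study of periodic control systems and product eigenvalue problems. All matrices are complex and $n\times n$, and $s\in\{1,\star\}$, where $\star$ is the transpose $T$ or the conjugate transpose $H$. De Terán, Iannazzo, Poloni and Robol [11] showed that general nonsingular systems of such two-term equations reduce to systems (1). Extending work of Byers and Rhee [6], they characterized nonsingularity through the eigenvalues of formal products of the coefficients.

Their main tool, the periodic Schur decomposition [5], makes the coefficients triangular by unitary transformations. The off-diagonal entries play no role in the criterion for nonsingularity, but they can dominate the conditioning of the system. Removing them requires a diagonal form, which may not exist or may be arbitrarily ill conditioned. We ask whether a small change in the coefficients always produces a well conditioned diagonal form, and how its conditioning depends on $n$ and $r$.

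For a single matrix this is the approximate diagonalization problem of Davies [10]. Banks, Kulkarni, Mukherjee and Srivastava [2] proved that a matrix of norm at most one is within $\delta$ of a matrix with eigenvector condition number at most $4n^{3/2}(1+1/\delta)$. Bounds polynomial in $n/\delta$ are also available for real perturbations [13], deterministic perturbations [8] and pencils [12], and they underlie the eigensolver of [1]. Davidson, Herrero and Salinas [9] asked whether the dependence on $n$ can be removed (see [2, §5]). For time-varying differential systems of a fixed dimension, the theorems of Bylov [7] and Millionshchikov [14] imply that the systems reducible to diagonal form are dense.

Our main result, Theorem 3, is that for complex factors of norm at most one the conditioning can be bounded by a function of $\delta$ alone. The case $r=1$ is the statement asked for in [9], and it belongs to the easier half of the proof. The main difficulty is uniformity in $r$. A basis carried along a long product usually degenerates exponentially, and it must also return to itself after one period.

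Our second result, Theorem 4, shows that when $\delta$ is small compared with $n^{-2}$, the worst case over all periods has order exactly $n/\delta$. Corollary 5 applies both theorems to (1). These are existence results, and we make no claim about the cost of computing the perturbations.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\kappa(V)=\|V\|\|V^{-1}\|$. The leading $c\times c$ submatrix of $M$ is $M[c]$, and $\mathfrak i$ is the imaginary unit. The constants in $O(\cdot)$ are absolute.

Section 2 defines the diagonal forms, and Section 3 states the results. Section 4 contains four perturbation lemmas, which Section 5 combines into the main construction. The proofs are completed in Section 6, and Section 7 lists some open questions.

## 2 Diagonal forms of formal matrix products

A *formal product* is an expression
$$
M_r^{t_r}\cdots M_1^{t_1},\qquad M_k\in\mathbb C^{n\times n},\quad t_k\in\{1,-1\}, \tag{2}
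$$
whose factors need not be invertible. This includes matrices, pencils, ordinary products, and the alternating products of [11].

**Definition 1.** A *$(\delta,K)$-diagonalization* of (2) consists of invertible complex matrices $\widetilde M_k$ and $V_k$, with $V_{r+1}=V_1$, such that for $k=1,\dots,r$
$$
\|\widetilde M_k-M_k\|\le\delta,\qquad \kappa(V_k)\le K,\qquad V_{k+1}^{-1}\widetilde M_k^{t_k}V_k\ \text{ is diagonal}.
$$

**Remark 2.** Diagonalizing the block cyclic matrix $\mathcal M$ formed by the perturbed factors cannot give bounds independent of $r$. Take $n=1$, with $r/2$ factors equal to $1$ followed by $r/2$ factors equal to $1/4$. After any perturbation of the factors by at most $1/8$, we have $\|\mathcal M^{r/2}\|\ge(7/3)^{r/4}\rho(\mathcal M)^{r/2}$, where $\rho$ is the spectral radius. Every eigenvector matrix of $\mathcal M$ therefore has condition number at least $(7/3)^{r/4}$.

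## 3 Main results

The statements in this section are proved in Section 6.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $n,r\ge1$ and $0<\delta\le1$, every formal product (2) with $\|M_k\|\le1$ has a $(\delta,K)$-diagonalization with $K=\exp(C\delta^{-23})$.*

**Theorem 4.** *Let $0<\delta\le1$.*

*(a) Every formal product (2) with $\|M_k\|\le1$ has a $(\delta,K)$-diagonalization with $K=34n(1+1/\delta)$.*

*(b) There is an absolute constant $c>0$ with the following property. If $n\ge2$ and $\delta\le c/n^2$, then there is a product (2), with $t_k=1$ and $\|M_k\|\le1$ for all $k$, that has no $(\delta,K)$-diagonalization with $K<(n-1)/(7\delta)$.*

Taking $n$ of order $\delta^{-1/2}$ in (b) shows that a bound independent of $n$ and $r$ must grow at least like $\delta^{-3/2}$ as $\delta\to0$. We set
$$
K(n,\delta):=\min\{\exp(C\delta^{-23}),\ 34n(1+1/\delta)\}.
$$

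**Corollary 5.** *Let the coefficients $A_k,B_k,C_k,D_k$ of (1) have norm at most one, let $0<\delta\le1$, and let $K=K(n,\delta/2)$. Put $\star=T$ if $s=1$. The coefficients can be perturbed by at most $\delta$ each so that the following hold.*

- *The perturbed system is nonsingular.*
- *There are $Z_k,Z_k',Q_k,Q_k'$ with condition numbers at most $K$ such that substituting $X_k=Z_kY_k(Z_k')^\star$, and multiplying the $k$th equation by $Q_k^{-1}$ on the left and $(Q_k')^{-\star}$ on the right, gives a system (1) with diagonal coefficients.*
- *Corresponding singular values of the perturbed and the diagonal system, viewed as real linear maps in the Frobenius norm, agree within a factor $K^2$.*

The diagonal system is a direct sum of scalar systems, one for each pair $i\ge j$, in the unknowns $(Y_k)_{ij}$ and $(Y_k)_{ji}$. These have the form of the small systems $\mathbb S_{ij}$ in [11, §6]. After the perturbation they determine the conditioning of (1), as well as its nonsingularity, up to a factor independent of $n$ and $r$.

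Uniformity in $r$ also gives a result without periodicity.

**Corollary 6.** *Let $(M_k)_{k\in\mathbb Z}$ be complex $n\times n$ matrices with $\|M_k\|\le1$, and let $0<\delta\le1$. There are $\widetilde M_k$ and $V_k$ such that $\|\widetilde M_k-M_k\|\le\delta$, $\kappa(V_k)\le K(n,\delta)$, and $V_{k+1}^{-1}\widetilde M_kV_k$ is diagonal for all $k$.*

## 4 Perturbing the factors

### 4.1 An extremal perturbation

We choose perturbations by maximizing a weighted polynomial, as in the definition of weighted Fekete points [16]. A *rank-one line* through $E=(E_1,\dots,E_r)$ is obtained by replacing one $E_k$ with $E_k+zuv^H$, where $u,v$ are unit vectors and $z\in\mathbb C$.

**Lemma 7.** *Let $p(E_1,\dots,E_r)$ be a nonzero polynomial whose restriction to every rank-one line has degree at most $d\ge1$, and let $\delta>0$. There is a point $E$, with $p(E)\ne0$ and all $\|E_k\|\le\delta$, such that on every rank-one line through $E$ the zeros $z_1,z_2,\dots$ of $p$, listed with multiplicity by increasing modulus, satisfy*
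$$
|z_j|\ge\delta\sqrt{j/(ed)}.
$$

*Proof.* Let $a=d/(2\delta^2)$, and let $E$ maximize $|p(E)|\exp(-a\sum_k\|E_k\|_F^2)$. The maximum exists and is positive.

Suppose that $\sigma=\|E_k\|>0$, and write $E_k=\sigma uv^H+E'$ using leading singular vectors. Then $\|zuv^H+E'\|_F^2=|z|^2+\|E'\|_F^2$. Let $g(z)$ be the value of $p$ when $E_k$ is replaced by $zuv^H+E'$. By the maximum principle for $z^dg(1/z)$, the function $t^{-d}\max_{|z|=t}|g(z)|$ is nonincreasing. For $t<\sigma$, maximality gives
$$
(t/\sigma)^d|g(\sigma)|e^{-at^2}\le\max_{|z|=t}|g(z)|e^{-at^2}\le|g(\sigma)|e^{-a\sigma^2}.
$$
Since $t^de^{-at^2}$ has its unique maximum at $t=\delta$, this forces $\sigma\le\delta$.

Now let $g$ be the restriction of $p$ to a rank-one line, with $g(0)=p(E)$. By maximality,
$$
\log|g(z)/g(0)|\le a\big(\|E_k+zuv^H\|_F^2-\|E_k\|_F^2\big).
$$
The mean of the right-hand side over $|z|=t$ is $at^2$. Jensen's formula gives $j\log(t/|z_j|)\le at^2$, and we take $t^2=j/(2a)$. ∎

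We use one special case twice. Let $N_1,\dots,N_d$ be square matrices of sizes $c_i\le n$, and take $p(E)=\prod_i\det(N_i+E[c_i])$. A matrix can be made singular by a rank-one change whose norm is its least singular value. Hence there is $E$ with
$$
\|E\|\le\delta,\qquad \|(N_i+E[c_i])^{-1}\|\le\sqrt{ed}/\delta,\quad i=1,\dots,d. \tag{3}
$$
This bound does not involve $n$.

### 4.2 Block triangular factors

A set of *cuts* $\mathcal C\subseteq\{1,\dots,n-1\}$ divides $\{1,\dots,n\}$ into $|\mathcal C|+1$ consecutive blocks, the cut $c$ separating $c$ from $c+1$. The next lemma is a block counterpart, independent of $n$, of the smoothed bounds for elimination without pivoting in [17].

**Lemma 8.** *Let $M$ be unitary, $|\mathcal C|<m$, and $0<\varepsilon\le1/2$. There is $E$ with $\|E\|\le\varepsilon$ and $M+E=L\Delta U$, where, with respect to $\mathcal C$, the matrix $\Delta$ is block diagonal and $L,U$ are block lower and upper triangular with identity diagonal blocks. The matrices $L^{\pm1},\Delta^{\pm1},U^{\pm1}$ have norm at most $7m/\varepsilon$.*

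*Proof.* Put $b=\sqrt{em}/\varepsilon$. By (3), we can choose $N=M+E$ with $\|N[c]^{-1}\|\le b$ for all $c\in\mathcal C\cup\{n\}$. The factorization therefore exists, and $\|N\|\le3/2$.

Consider a block $\mathcal I=\{c'+1,\dots,c\}$. The corresponding block column of $L$ is the last block column of $N(:,1{:}c)N[c]^{-1}$. That of $U^{-1}$ consists of $-N[c']^{-1}N(1{:}c',\mathcal I)$, an identity, and zeros. The block rows of $U$ and $L^{-1}$ are given by the transposed formulas. The block of $\Delta$ is the Schur complement of $N[c']$ in $N[c]$, and its inverse is a submatrix of $N[c]^{-1}$.

Each of these matrices has norm at most $4b$. There are at most $m$ blocks, so the six norms are at most $4b\sqrt m\le7m/\varepsilon$. ∎

A positive diagonal matrix $D=\operatorname{diag}(d_i)$ is *$R$-graded along $\mathcal C$* if $d_1\ge\dots\ge d_n$ and $d_c\ge Rd_{c+1}$ for all $c\in\mathcal C$.

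**Lemma 9.** *Let $D$ be $R$-graded along $\mathcal C$, with $R>1$, and let $L,U$ have the block structure of Lemma 8. Then*
$$
\|D^{-1}UD-I\|\le\frac{\|U\|}{R-1},\qquad\|DLD^{-1}-I\|\le\frac{\|L\|}{R-1}.
$$

*Proof.* The $i$th block superdiagonal of $D^{-1}UD$ has norm at most $R^{-i}\|U\|$. Sum over $i\ge1$. The second bound follows by transposition. ∎

### 4.3 Making a product unitary

The next lemma removes an exponentially large distortion by small changes in the factors. Spreading a correction along a product is a familiar device in dynamics [4, 14]. What we need here is that the size of the changes is independent of the conditioning of all the matrices involved. The proof uses the matrix geometric mean [3, Ch. 4].

**Lemma 10.** *Let $B_1,\dots,B_p,G,G'$ be invertible, and suppose that $\Gamma=G'B_p\cdots B_1G^{-1}$ satisfies $\|\Gamma^{\pm1}\|\le e^{p\eta}$. There are Hermitian matrices $F_k$, with $e^{-\eta}I\preceq F_k\preceq e^{\eta}I$, such that $G'(B_pF_p)\cdots(B_1F_1)G^{-1}$ is unitary.*

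*Proof.* Write $\Gamma=Ue^S$, with $U$ unitary, $S$ Hermitian and $\|S\|\le p\eta$. Set
$$
G_k=e^{(k-1)S/p}\,G\,(B_{k-1}\cdots B_1)^{-1},\qquad k=1,\dots,p+1.
$$
Then $G_1=G$, $G_{p+1}=U^HG'$, and $G_{k+1}B_k=e^{S/p}G_k$. For fixed $k$, the matrices $X=G_k^HG_k$ and $Y=(G_{k+1}B_k)^H(G_{k+1}B_k)$ thus satisfy $e^{-2\eta}Y\preceq X\preceq e^{2\eta}Y$. Define
$$
F_k=Y^{-1/2}\big(Y^{1/2}XY^{1/2}\big)^{1/2}Y^{-1/2}.
$$
The matrix $Y^{1/2}XY^{1/2}$ lies between $e^{-2\eta}Y^2$ and $e^{2\eta}Y^2$. The square root is operator monotone, so $F_k$ has the stated bounds. Moreover $F_kYF_k=X$, which says that $G_{k+1}B_kF_kG_k^{-1}$ is unitary. Multiplying these $p$ unitary matrices proves the claim. ∎

## 5 Reduction to diagonal form

In this section $q$ is an integer larger than a sufficiently large absolute constant $q_0$, and $\varepsilon=1/q$. We prove a multiplicative version of Theorem 3.

**Proposition 11.** *Let $B_1,\dots,B_r\in\mathbb C^{n\times n}$ satisfy $\|B_k\|\le1$ and $\|B_k^{-1}\|\le q$. There are $F_k$ and $V_k$, with $V_{r+1}=V_1$, such that*
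$$
\|F_k-I\|\le7\varepsilon,\qquad\kappa(V_k)\le\exp(10q^{23}),\qquad V_{k+1}^{-1}B_kF_kV_k\ \text{ is diagonal}.
$$

It suffices to construct bases at the ends of groups of consecutive factors. Suppose that the product $\widetilde W$ of such a group satisfies $\widetilde WV=V'D$, with $D$ diagonal. As intermediate bases take the images of $V$ under the partial products. Then the last factor of the group becomes $D$, and the others become $I$. The condition number grows by at most $\kappa(B_kF_k)\le2q$ at each step. We call this *filling in*.

Fix
$$
T=q^{12},\qquad\nu=q^8,\qquad R=q^{20}.
$$
We treat separately the cases $r\ge(\nu+2)T$ and $r<(\nu+2)T$.

### 5.1 Long periods

Divide the factors into $J\ge\nu+2$ consecutive *windows*, of lengths $T_j\in[T,2T]$. Let $W_j$ be the product of the $j$th window.

The singular values of each $W_j$ fall into a bounded number of groups, so Lemma 8 is needed at only a bounded number of cuts. It leaves a block triangular mismatch between consecutive windows. We make this mismatch harmless by giving each window large gaps at the cuts of the *next* one. Lemma 10 lets us prescribe these gaps exactly.

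**Step 1: the diagonal factors.** Let $W_j=X_j\Sigma_jY_j^H$ be a singular value decomposition, in nonincreasing order. The singular values lie in $[q^{-T_j},1]$. Round each one down to an integer power of $e^{-\varepsilon T_j}$, obtaining $\widehat\Sigma_j$. Let $\mathcal C_j$ be the set of cuts where the diagonal of $\widehat\Sigma_j$ changes. Then $|\mathcal C_j|\le\lceil q\log q\rceil<q^2$. The matrix $\widehat\Sigma_j$ is scalar on each block of $\mathcal C_j$ and is $R$-graded along $\mathcal C_j$. Put
$$
\mathcal P=\mathcal C_1\cup\dots\cup\mathcal C_{\nu+1},\qquad|\mathcal P|<2q^{10}.
$$
Let $\mathcal C_j^+=\mathcal C_{j+1}$ for $1<j<J$, and let $\mathcal C_1^+=\mathcal C_J^+=\mathcal P$. Define
$$
\Phi_j=\operatorname{diag}\big(R^{-\#\{c\in\mathcal C_j^+:\ c<i\}}\big)_{i=1}^n,\qquad D_j=\Phi_j\widehat\Sigma_j.
$$
These matrices have three properties.

1. $D_j$ is $R$-graded along $\mathcal C_{j+1}$ for $j<J$. Both $D_1$ and $D_J$ are $R$-graded along $\mathcal P$.
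2. For $j\le\nu$, the matrix $D_j$ is scalar on each block of $\mathcal P$.
3. $\|\Phi_j^{\pm1}\|\le R^{2q^{10}}\le e^{\varepsilon T_j}$.

**Step 2: a sweep through the windows.** We construct unitary matrices $Q_1=Y_1,Q_2,\dots,Q_{J+1}$. Given $Q_j$, Lemma 8 with the cuts $\mathcal C_j$ gives
$$
Y_j^HQ_j+E_j=L_j\Delta_jU_j,\qquad\|E_j\|\le\varepsilon,
$$
where the three factors and their inverses have norm at most $7q^3$. For $j=1$ we take $E_1=0$ and $L_1=\Delta_1=U_1=I$. With $S_j=I+Y_jE_jQ_j^H$, we have
$$
W_jS_jQ_j=X_j\Sigma_jL_j\Delta_jU_j=\Gamma_jD_jU_j,
$$
where, because $\Delta_j$ commutes with $\widehat\Sigma_j$,
$$
\Gamma_j=X_j\,(\Sigma_j\widehat\Sigma_j^{-1})\,(\widehat\Sigma_jL_j\widehat\Sigma_j^{-1})\,\Delta_j\Phi_j^{-1}.
$$
By Lemma 9, applied to $L_j^{\pm1}$, and property 3,
$$
\|\Gamma_j^{\pm1}\|\le e^{\varepsilon T_j}\cdot2\cdot7q^3\cdot e^{\varepsilon T_j}\le e^{3\varepsilon T_j}.
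$$
Apply Lemma 10 to the window, with $G'=I$, $G=D_jU_jQ_j^HS_j^{-1}$ and $\eta=3\varepsilon$. It gives a perturbed window product $\widehat W_j$ such that $Q_{j+1}:=\widehat W_jG^{-1}$ is unitary. Thus
$$
\widehat W_jS_jQ_j=Q_{j+1}D_jU_j. \tag{4}
$$

After the sweep, set $U_{J+1}=I$ and
$$
\Omega_j=Q_jU_j^{-1},\qquad N_j=D_j^{-1}U_{j+1}^{-1}D_j.
$$
Then $\kappa(\Omega_j)\le49q^6$. Property 1 and Lemma 9 give $\|N_j-I\|\le q^{-8}$. For matrices $Z_j$ to be chosen below, define
$$
\widetilde W_j=\widehat W_jS_j\,\Omega_jN_jZ_j\Omega_j^{-1}.
$$
By (4),
$$
\widetilde W_j\Omega_j=\Omega_{j+1}D_jZ_j,\qquad j=1,\dots,J. \tag{5}
$$
The choice $Z_j=I$ would diagonalize every window. However, the last basis $\Omega_{J+1}=Q_{J+1}$ need not equal the first basis $\Omega_1=Q_1$.

**Step 3: closing the period.** Lemma 8 with the cuts $\mathcal P$ gives
$$
Q_1^HQ_{J+1}+E=L\Delta U,\qquad\|E\|\le\varepsilon,
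$$
where the three factors and their inverses have norm at most $14q^{11}$. Put $S=I+Q_1EQ_{J+1}^H$, so that
$$
S\,\Omega_{J+1}=\Omega_1L\Delta U. \tag{6}
$$
By property 1 and Lemma 9, the matrices $L'=D_1LD_1^{-1}$ and $U'=D_J^{-1}UD_J$, and their inverses, are within $q^{-8}$ of $I$.

We remove the remaining factor $\Delta$ gradually. The polar decomposition gives $\Delta=e^{\mathfrak iH_1}e^{H_2}$, where $H_1,H_2$ are Hermitian and block diagonal with respect to $\mathcal P$, with $\|H_1\|\le\pi$ and $\|H_2\|\le\log(14q^{11})$. For $j\ge2$ put
$$
\tau_j=\max\{0,\,1-(j-2)/\nu\},\qquad\Theta_j=e^{\mathfrak i\tau_jH_1}e^{\tau_jH_2}.
$$
Then $\Theta_2=\Delta$, $\kappa(\Theta_j)\le\kappa(\Delta)$, and $\Theta_j=I$ for $j\ge\nu+2$. In particular $\Theta_J=I$. By property 2, $\Theta_{j+1}$ commutes with $D_j$ for every $j$. Also
$$
\Theta_{j+1}\Theta_j^{-1}=e^{\mathfrak i\tau_{j+1}H_1}e^{(\tau_{j+1}-\tau_j)H_2}e^{-\mathfrak i\tau_jH_1}=I+O(q^{-8}\log q).
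$$

Choose $Z_j$, and the basis $\widehat V_j$ at the start of the $j$th window, as follows.

| | $j=1$ | $j=2$ | $2<j<J$ | $j=J$ |
|---|---|---|---|---|
| $Z_j$ | $I$ | $\Theta_3\Theta_2^{-1}(L')^{-1}$ | $\Theta_{j+1}\Theta_j^{-1}$ | $(U')^{-1}$ |
| $\widehat V_j$ | $\Omega_{J+1}U^{-1}$ | $\Omega_2L'\Theta_2$ | $\Omega_j\Theta_j$ | $\Omega_J$ |

From (5) and (6) we obtain
$$
\begin{aligned}
(\widetilde W_1S)\widehat V_1&=\Omega_2D_1L\Delta=\widehat V_2D_1,\\
\widetilde W_j\widehat V_j&=\Omega_{j+1}D_j\Theta_{j+1}=\widehat V_{j+1}D_j,\qquad2\le j<J,\\
\widetilde W_J\widehat V_J&=\Omega_{J+1}U^{-1}D_J=\widehat V_1D_J.
\end{aligned}
$$
So the windows $\widetilde W_1S,\widetilde W_2,\dots,\widetilde W_J$ are diagonal in a periodic sequence of bases.

**Step 4: the bounds.** We have $N_jZ_j=I+O(q^{-8}\log q)$ and $\kappa(\Omega_j)\le49q^6$. Hence $\Omega_jN_jZ_j\Omega_j^{-1}$ is within $\varepsilon$ of $I$, as are $S_j$ and $S$.

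Each $B_k$ has been multiplied on the right by a matrix from Lemma 10. The first factor of a window has also been multiplied by at most three matrices within $\varepsilon$ of $I$. The total multiplier therefore satisfies
$$
\|F_k-I\|\le e^{3\varepsilon}(1+\varepsilon)^3-1\le7\varepsilon.
$$
Finally, $\kappa(\widehat V_j)=O(q^{28})$, and filling in gives $\kappa(V_k)\le O(q^{28})(2q)^{2T}\le\exp(q^{13})$. This proves Proposition 11 for long periods.

### 5.2 Short periods

Now $r\le2q^{20}$, so a bound exponential in $r$ is enough. Let $\Pi=B_r\cdots B_1$.

**Step 1: separating the spectrum by circles.** Let $\rho_l=3e^{-l\varepsilon r}$ for $l=0,\dots,q^2$. Take $q^6$ equally spaced points on each circle $|z|=\rho_l$, which gives at most $2q^8$ points. By (3), there is $E$ with $\|E\|\le\varepsilon$ and $\|(I+E-z\Pi^{-1})^{-1}\|\le\sqrt{2e}\,q^5$ at all of them. For $\widehat\Pi=\Pi(I+E)$, the matrix
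$$
z(\widehat\Pi-zI)^{-1}=(I+E-z\Pi^{-1})^{-1}(I+E)-I
$$
has norm at most $3q^5$ at these points. Every point of a circle is within $\pi q^{-6}|z|$ of one of them, so a Neumann series gives
$$
\|z(\widehat\Pi-zI)^{-1}\|\le6q^5\qquad\text{for }|z|=\rho_l,\quad l=0,\dots,q^2. \tag{7}
$$

The eigenvalues of $\widehat\Pi$ have moduli strictly between $\rho_{q^2}=3e^{-qr}$ and $\rho_0$. Take a Schur form of $\widehat\Pi$ ordered by decreasing modulus. Successive QR factorizations extend it to unitary bases in which all the factors $B_1(I+E),B_2,\dots,B_r$ are upper triangular. Partition these factors according to the annuli $\rho_l<|z|<\rho_{l-1}$, omitting empty blocks.

**Step 2: correcting the diagonal blocks.** Let $\Pi_l$ be the diagonal block of the product for the $l$th annulus, and let $\Xi=\Pi_l/\rho_l$. The block $\Pi_l$ inherits (7). Cauchy's estimates on the two boundary circles give
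$$
\|\Xi^j\|\le6q^5e^{|j|\varepsilon r},\qquad j\in\mathbb Z.
$$
Following Rota's renorming [15], put
$$
X=\sum_{j\in\mathbb Z}e^{-4|j|\varepsilon r}(\Xi^j)^H\Xi^j.
$$
Then $I\preceq X\preceq q^{12}I$ and $e^{-4\varepsilon r}X\preceq\Xi^HX\Xi\preceq e^{4\varepsilon r}X$. Lemma 10 therefore applies to the $l$th diagonal blocks of the $r$ factors, with $G'=X^{1/2}$, $G=\rho_lX^{1/2}$ and $\eta=2\varepsilon$.

Multiply each triangular factor on the right by the direct sum, over $l$, of these corrections. The total multipliers satisfy $\|F_k-I\|\le7\varepsilon$. The new product $\widetilde\Pi$ is block upper triangular and has norm at most $2^r$. Its $l$th diagonal block is similar, through $X^{1/2}$, to $\rho_l$ times a unitary matrix.

**Step 3: removing the off-diagonal blocks.** A block diagonal similarity with condition number at most $q^6$ takes $\widetilde\Pi$ to $\Lambda+N$. Here $N$ is strictly block upper triangular, and $\Lambda$ is diagonal, with entries of modulus $\rho_l$ in its $l$th block $\Lambda_l$.

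Let $Y$ be the block upper triangular solution of $(\Lambda+N)Y=Y\Lambda$ with identity diagonal blocks. It is determined by
$$
Y_{ll'}\Lambda_{l'}-\Lambda_lY_{ll'}=\sum_{l<i\le l'}N_{li}Y_{il'},\qquad l<l'.
$$
The left-hand side has norm at least $(\rho_l-\rho_{l'})\|Y_{ll'}\|\ge\varepsilon e^{-qr}\|Y_{ll'}\|$. Since $\|N_{li}\|\le q^62^r$, we get
$$
\|Y_{ll'}\|\le b\sum_{i>l}\|Y_{il'}\|,\qquad b=q^72^re^{qr}.
$$
As $1+b\le e^{2qr}$, every block of $Y$ has norm at most $(1+b)^{q^2}\le e^{2q^3r}$. The recurrence obtained from $Y^{-1}(\Lambda+N)=\Lambda Y^{-1}$ gives the same bound for the blocks of $Y^{-1}$.

Thus $\widetilde\Pi$ has an eigenvector matrix with condition number at most $q^{10}e^{4q^3r}$. Filling in gives $\kappa(V_k)\le e^{5q^3r}\le\exp(10q^{23})$. This completes the proof of Proposition 11. ∎

## 6 Proofs of the main results

### 6.1 The bound independent of the size

*Proof of Theorem 3.* Let $q$ be the least integer that exceeds both $q_0$ and $9/\delta$. Raise the singular values of $M_k$ that are smaller than $\varepsilon=1/q$ to $\varepsilon$. The resulting matrix $M_k'$ satisfies $\|M_k'-M_k\|\le\varepsilon$, $\|M_k'\|\le1$ and $\kappa(M_k')\le q$.

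Apply Proposition 11 to the matrices $(M_k')^{t_k}$, each divided by its norm. Set $\widetilde M_k=M_k'F_k$ if $t_k=1$, and $\widetilde M_k=F_k^{-1}M_k'$ if $t_k=-1$. In both cases $\widetilde M_k^{t_k}=(M_k')^{t_k}F_k$. Since $\|F_k^{\pm1}-I\|\le8\varepsilon$, we have $\|\widetilde M_k-M_k\|\le9\varepsilon\le\delta$. Finally, $10q^{23}=O(\delta^{-23})$. ∎

### 6.2 The linear bound

We need two more lemmas. For $\chi(\lambda)=\sum_{m=0}^nc_m\lambda^m$, put
$$
\operatorname{D}(\chi)=c_0c_n\operatorname{Disc}(\chi),
$$
where $\operatorname{Disc}$ is the discriminant of binary forms of degree $n$ (equal to $1$ if $n=1$). This polynomial is homogeneous of degree $2n$ in the $c_m$.

**Lemma 12.** *Let $\chi_0$ have degree $n$ and distinct nonzero roots $\lambda_i$. Let $\chi_1$ have degree at most $n$ and no root in common with $\chi_0$. Denote by $\lambda_i(z)$ the root of $\chi_0+z\chi_1$ near $\lambda_i$. If $\operatorname{D}(\chi_0+z\chi_1)$ has $N$ zeros in $|z|<t$, counted with multiplicity, then $|\lambda_i'(0)/\lambda_i|>4/t$ for at most $2N$ indices.*

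*Proof.* The map $f=-\chi_0/\chi_1$ has degree $n$ on the Riemann sphere. Consider a point of local degree $\mu$ over a finite value $z_0$. Near it, $\mu$ roots have mutual distances of order $|z-z_0|^{1/\mu}$, so the point contributes $\mu-1$ to the order of vanishing of the discriminant at $z_0$. The point $\infty$ is no exception, by the projective invariance of the discriminant.

Let $\mathcal U$ be a component of $f^{-1}(\{|z|<t\})$, and let $\mu$ be the degree of $f$ on it. Then $\mathcal U$ contains $\mu$ of the $\lambda_i$. If $\mu\ge2$, the Riemann–Hurwitz formula shows that $\mathcal U$ contains at least $\mu-1\ge\mu/2$ critical points, counted with multiplicity. If $\mu=1$ and $\mathcal U$ contains $0$ or $\infty$, then it accounts for a zero of $c_0$ or $c_n$ in the disc. Components of these two kinds contain at most $2N$ of the $\lambda_i$.

For every other index, $\lambda_i(z)$ is holomorphic and injective on $|z|<t$ and omits $0$. Koebe's one-quarter theorem gives $t|\lambda_i'(0)|/4\le|\lambda_i|$. ∎

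The second lemma uses the Gaussian argument from the little Grothendieck inequality.

**Lemma 13.** *Let $x_1,\dots,x_n$ be a basis of $\mathbb C^n$, with dual basis $y_1,\dots,y_n$. Suppose that $\sum_i|v^Hx_i||y_i^Hu|\le b\|u\|\|v\|$ for all $u,v$. Then the $x_i$ can be rescaled to form a matrix $V$ with $\kappa(V)\le4b/\pi$.*

*Proof.* For $a\in\mathbb R^n$, let $V_a$ have columns $e^{a_i/2}x_i$. Then
$$
2\kappa(V_a)\le\|V_a\|^2+\|V_a^{-1}\|^2=\max_{P,Q}\sum_i\big(e^{a_i}x_i^HPx_i+e^{-a_i}y_i^HQy_i\big),
$$
where $P,Q$ range over the positive semidefinite matrices of trace one. The right-hand side is coercive in $a$, so it attains its minimum. The sum is convex in $a$ and linear in $(P,Q)$. By the minimax theorem, the minimum equals
$$
2\max_{P,Q}\sum_i(x_i^HPx_i)^{1/2}(y_i^HQy_i)^{1/2}.
$$
Let $v,u$ be independent centered complex Gaussian vectors with covariances $P,Q$. The last sum equals $\frac4\pi\,\mathbb E\sum_i|v^Hx_i||y_i^Hu|$, which is at most $4b/\pi$. ∎

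*Proof of Theorem 4(a).* For $\widetilde M_k=M_k+E_k$, let
$$
\chi(\lambda)=\det\big(\lambda I-\widetilde M_r^{t_r}\cdots\widetilde M_1^{t_1}\big)\prod_{t_k=-1}\det\widetilde M_k.
$$
By the Cauchy–Binet formula and Jacobi's formula for the minors of an inverse, each coefficient of $\chi$ is a polynomial that is linear in the minors of each $\widetilde M_k$. It is therefore affine on rank-one lines. The polynomial $p(E)=\operatorname D(\chi)$ is nonzero exactly when all $\widetilde M_k$ are invertible and their formal product has distinct eigenvalues $\lambda_i$. Choose $E$ by Lemma 7, with $d=2n$.

Fix $k$. Let $P_i=x_iy_i^H$ be the spectral projectors of the cyclic shift of the product whose rightmost factor is $\widetilde M_k^{t_k}$. Along the line $\widetilde M_k+zuv^H$, first-order perturbation theory gives
$$
w_i:=\frac{\lambda_i'(0)}{\lambda_i}=
\begin{cases}v^HP_i\widetilde M_k^{-1}u,&t_k=1,\\-v^H\widetilde M_k^{-1}P_iu,&t_k=-1.\end{cases}
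$$
For a dense set of unit vectors $u,v$, all $w_i$ are nonzero. Then $\chi=\chi_0+z\chi_1$ satisfies the hypotheses of Lemma 12.

By Lemma 7, the disc of radius $t=\delta\sqrt{j/(2en)}$ contains at most $j-1$ zeros of $p$. So at most $2j-2$ of the $|w_i|$ exceed $4/t$. Taking $j=\lceil i/2\rceil$ shows that the $i$th largest is at most $(8/\delta)\sqrt{en/i}$. Hence
$$
\sum_i|w_i|\le16\sqrt e\,n/\delta.
$$
By continuity this holds for all unit $u,v$. Since $\|\widetilde M_k\|\le1+\delta$, Lemma 13 applies with $b=16\sqrt e\,n(1+1/\delta)$. It gives an eigenvector matrix $V_k$ with $\kappa(V_k)\le34n(1+1/\delta)$.

Order the eigenvalues in the same way for every $k$. They are simple, so $\widetilde M_k^{t_k}$ maps each column of $V_k$ to a multiple of the corresponding column of $V_{k+1}$. ∎

### 6.3 The lower bound

*Proof of Theorem 4(b).* Let $D=\operatorname{diag}(d_i)$, with $d_1=1$ and $d_i=\frac12-\frac{i-2}{4n}$ for $i\ge2$. Let $S$ be the shift $Se_i=e_{i+1}$, $Se_n=0$. Take $M_1=\dots=M_p=D$ and $M_{p+1}=S$, where $p$ is large in terms of $n$ and $\delta$.

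Consider a $(\delta,K)$-diagonalization. We may assume that $K\le n/\delta$ and $\|V_k\|=1$. Write
$$
W=\widetilde M_p\cdots\widetilde M_1=V_{p+1}\Delta V_1^{-1},
$$
and order the columns of the bases so that the diagonal entries of $\Delta$ have nonincreasing moduli. We first show that the long diagonal stretch nearly determines two flags.

Fix $m<n$. Put $g=d_m-d_{m+1}$ and $\eta_m=2\delta/g$, so that $\eta_1=4\delta$ and $\eta_m\le8n\delta$. Split vectors as $x=(x',x'')$, with $x'\in\mathbb C^m$. Since $\delta(1+\eta_m)^2\le\eta_mg$, each of $\widetilde M_1,\dots,\widetilde M_p$ preserves the cone $\|x''\|\le\eta_m\|x'\|$. Inside the cone, each multiplies $\|x'\|$ by at least $\alpha=d_m-2\delta$. Outside it, each multiplies $\|x''\|$ by at most $\beta=d_{m+1}+\delta+g/2<\alpha$.

If $x\ne0$ and $(Wx)'=0$, the orbit of $x$ never enters the cone. Such vectors, together with $0$, form a subspace of dimension $n-m$. Therefore
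$$
|\Delta_{m+1,m+1}|\le K\sigma_{m+1}(W)\le K(1+1/\eta_m)\beta^p.
$$
Let $\mathcal E_m=\operatorname{span}(e_1,\dots,e_m)$. For $x\in\mathcal E_m$, the vector $Wx$ lies in the cone and has norm at least $\alpha^p\|x\|$. Its distance from the span of the first $m$ columns of $V_{p+1}$ is at most $K|\Delta_{m+1,m+1}|\|x\|$. For large $p$, this span is thus within $\eta_m+\delta$ of $\mathcal E_m$, where distance means the norm of the difference of orthogonal projectors. The same argument for $W^H$ gives the same conclusion for the first $m$ columns of $V_1^{-H}$.

Let $Q$ and $Y$ be the unitary QR factors of $V_{p+1}$ and $V_1^{-H}$. With suitable phases of the columns, both are $I+O(\theta)$, where $\theta=n^{3/2}\delta$. Moreover $\|S^HYe_1\|\le5\delta$. Hence $N=Y^H\widetilde M_{p+1}Q$ satisfies
$$
N=S+O(\theta),\qquad\|e_1^HN\|\le6\delta.
$$
The matrix $L=Y^HV_1$ is lower triangular. Since $V_1^{-1}\widetilde M_{p+1}V_{p+1}$ is diagonal, $L^{-1}N$ is upper triangular.

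For $m<n$, the submatrix $N(2{:}m,1{:}m-1)$ is $I+O(\theta)$. So there is a vector $\xi_m=e_m+O(\theta)$ in $\mathcal E_m$ with
$$
N\xi_m=\gamma_me_1+h_m,\qquad h_m\perp\mathcal E_m,\qquad h_m=e_{m+1}+O(\theta).
$$
The matrices $[\xi_1\cdots\xi_{n-1}]$ and $[h_1\cdots h_{n-1}]$ are within $O(n^2\delta)=O(c)$ of isometries. In particular, $(\sum_m|\gamma_m|^2)^{1/2}\le6\delta(1+O(c))$.

The projector $P_m=L\operatorname{diag}(0_m,I_{n-m})L^{-1}$ annihilates $N\xi_m$ and fixes $h_m$. Thus $\gamma_mP_me_1=-h_m$, and so $\gamma_m\ne0$. The matrix
$$
\sum_{m=1}^{n-1}(-1)^{m+1}P_m=L\operatorname{diag}(0,1,0,1,\dots)L^{-1}
$$
has norm at most $\kappa(L)=\kappa(V_1)$. Applying it to $e_1$ and using the Cauchy–Schwarz inequality, we get
$$
\kappa(V_1)\ge(1-O(c))\Big(\sum_m|\gamma_m|^{-2}\Big)^{1/2}\ge(1-O(c))\frac{n-1}{6\delta}\ge\frac{n-1}{7\delta},
$$
provided that $c$ is small enough. ∎

### 6.4 The corollaries

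*Proof of Corollary 5.* If $s=\star$, take a $(\delta/2,K)$-diagonalization of
$$
D_r^{-\star}B_r^\star\cdots D_1^{-\star}B_1^\star\;C_r^{-1}A_r\cdots C_1^{-1}A_1.
$$
Call its bases, in order, $Z_1,Q_1,\dots,Z_r,Q_r,Z_1',Q_1',\dots,Z_r',Q_r'$, and put $Z_{r+1}=Z_1'$ and $Z_{r+1}'=Z_1$. If $s=1$, diagonalize the two halves of this product separately, and put $Z_{r+1}=Z_1$ and $Z_{r+1}'=Z_1'$. In both cases the matrices
$$
Q_k^{-1}\widetilde A_kZ_k,\quad Q_k^{-1}\widetilde C_kZ_{k+1},\quad(Q_k')^{-1}\widetilde B_k^\star Z_k',\quad(Q_k')^{-1}\widetilde D_k^\star Z_{k+1}'
$$
are diagonal, and $X_1^s=Z_{r+1}Y_1^s(Z_{r+1}')^\star$. This gives the diagonal system.

Scale all the bases to have norm one. The maps $Y\mapsto Z_kY(Z_k')^\star$ and $Y\mapsto Q_kY(Q_k')^\star$ then have norm one, and their inverses have norm at most $K^2$. The comparison of singular values follows.

The eigenvalues of the perturbed products are finite and nonzero. Multiplying $\widetilde A_1$ by $t\in(1-\delta/4,1)$ preserves the diagonal form and keeps the perturbation below $\delta$. It multiplies the eigenvalues of the product containing $\widetilde A_1$ by $t$. For all but finitely many $t$, the two spectra are disjoint if $s=1$, all $\lambda_i\lambda_j\ne1$ if $s=T$, and all $\lambda_i\overline{\lambda_j}\ne1$ if $s=H$. These conditions imply nonsingularity by [11, Ths. 5 and 6]. ∎

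*Proof of Corollary 6.* Apply Theorems 3 and 4(a) to $M_p\cdots M_{-p}$, and scale the bases to have norm one. For each $k$, the matrices $\widetilde M_k$, $V_k$ and $V_k^{-1}$ stay bounded as $p\to\infty$. Pass to a subsequence along which they converge for every $k$. ∎

## 7 Conclusions and future work

After a perturbation of size $\delta$, a formal product of complex matrices of norm at most one has a diagonal form whose conditioning is bounded independently of the size and the period. The same holds for the periodic systems (1). For $n\ge2$ and $\delta\le c/n^2$, the best bound valid for all periods has order $n/\delta$.

We have not determined the best bound in terms of $\delta$ alone. It lies between a multiple of $\delta^{-3/2}$ and $\exp(C\delta^{-23})$, and we made no attempt to optimize the exponent $23$. For long periods, the bases at the ends of the windows already have condition numbers polynomial in $1/\delta$, which suggests that a polynomial bound may hold at every step. Real perturbations, and the efficient computation of the diagonal forms, are two further questions.
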